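# Limits on Certified Triggering Thresholds in Memory Control of Fuzzy Multi-Agent Systems with a Common Unstable Mode

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how large a triggering threshold can be certified by the Lyapunov inequality underlying Kong's event-triggered memory control of interval type-2 fuzzy multi-agent systems (MASs). For heterogeneous agents that share an unstable eigenvalue $\lambda$ and its eigenvector, we prove an upper bound on every pinned directed graph. It holds for all memory depths, all agent-dependent gains and all triggering weights. On uniformly pinned nearest-neighbour rings of $N$ agents it yields an explicit critical value $\lambda_c$: if $|\lambda|>\lambda_c$, the threshold is exponentially small in $N$. The value is exact for identical stabilizable single-input agents with one unstable eigenvalue. On the directed ring with pinning gain $b$, we have $\lambda_c=1+b$. For scalar agents on this ring with $\lambda_c<|\lambda|<\lambda_c^2$ and large $N$, the best certified threshold is $(\lambda_c/|\lambda|)^{2N}$ up to polynomial factors. Memory of depth $O(N)$ attains it, while no memoryless linear gains stabilize the network at all.

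## 1 Introduction

Event-triggered control saves communication by letting each agent remain silent until its error exceeds a fixed fraction of its feedback signal. That fraction, the triggering threshold, should be as large as stability permits. Kong [1] designs such a scheme for heterogeneous interval type-2 (IT2) Takagi–Sugeno (T-S) agents. Each agent has its own fuzzy gains and uses $\kappa$ samples of its neighbourhood signal. The design is illustrated on a directed ring of four agents. This raises the question of how much longer memory, better gains and better triggering weights can achieve as the network grows.

The known limits for unstable discrete-time agents concern a controller shared by all agents. You and Xie [2] showed that a common static gain gives consensus of single-input agents on an undirected graph exactly when the product of the unstable eigenvalue moduli is below a function of the Laplacian eigenratio. A common dynamic filter relaxes this condition [3]. Directed graphs and growing grounded networks are treated in [4] and [5]. These arguments diagonalize the Laplacian, which is not possible when the gains differ between agents.

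Agent-dependent dynamics change the problem. Structured static gains may fail [7], but decentralized dynamic feedback stabilizes any plant without unstable fixed modes [6]. Memory can also enlarge the set of simultaneously stabilizable plants [8]. A limit on the design in [1] must therefore be quantitative.

The closest quantitative results concern string instability [9, 10] and the fragility of large consensus networks [11]. In particular, Middleton and Braslavsky [10] allow heterogeneous controllers. Amplification along a string does not by itself limit a threshold, however, because the designer can absorb it in the triggering weights. We need a quantity that no choice of weights can change. Our argument combines such a quantity with the interpolation and conformal mapping methods of gain margin theory [12]. The role of the decay of an inverse matrix is analogous to that in [13].

The contributions are as follows.

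1. We bound the certified threshold on every pinned directed graph, for multi-input heterogeneous agents with a common unstable eigenpair. The bound does not depend on the memory, the gains or the weights (Theorem 1).
2. On uniformly pinned rings we locate the onset of exponential decay. For identical single-input agents with one unstable eigenvalue, it is the point where common controllers fail. Agent-dependent gains therefore do not enlarge the range with a size-independent threshold, apart from possibly its endpoint (Theorem 2).
3. On the directed ring we show that, for identical single-input agents, an exponentially small constant perturbation of one agent destroys stability. For scalar agents we construct controllers with the matching exponent. They belong to the class of [1] when $\lambda_c<|\lambda|<\lambda_c^2$, and are recursive otherwise (Theorem 3).

Section 2 gives the model and three lemmas. Section 3 proves the theorems, Section 4 evaluates them on the topology of [1], and Section 5 concludes.

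### Notations

We write $|x|_P^2=x^*Px$. The spectral norm is $\|\cdot\|$ and the spectral radius is $\rho(\cdot)$. The Mahler measure of $A$ is $\mu(A)=\prod_k\max\{1,|\lambda_k(A)|\}$. The variable $w$ is the unit delay, so stability means having no poles in $|w|\le1$. The cyclic shift is $(Sy)_i=y_{i-1}$.

## 2 Model Description and Problem Formulation

### IT2 T-S Fuzzy Multi-Agent Systems

Agent $i\in\{1,\dots,N\}$ has state $x_i\in\mathbb R^n$ and obeys

$$x_i(t+1)=\sum_l\omega^i_l\,\big(A^i_lx_i(t)+B^i_lu_i(t)\big).\tag{1}$$

The uncertain IT2 weights $\omega_l^i$ are nonnegative and sum to one.

The edge weight $a_{ij}\ge0$ is positive when $i$ listens to $j\ne i$, and $b_i\ge0$ is a pinning gain. Let $M=L+\operatorname{diag}(b_i)$, where $L$ is the Laplacian, and let $\mathbf M=M\otimes I_n$. We assume that every agent is reachable from a pinned agent. Then $M$ is a nonsingular M-matrix, so its principal minors are positive and $G=M^{-1}$ is entrywise nonnegative.

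Let $\ell_{ij}$ be the length of a shortest directed path from $j$ to $i$. Let $\mathcal N_k=\{k\}\cup\{j:a_{kj}>0\}$.

### Dynamic Event-Triggered Mechanism with Memory

The last broadcast state of agent $j$ is $x_j+e_j$. Agent $i$ uses the signal

$$\delta_i(t)=\sum_jM_{ij}\big(x_j(t)+e_j(t)\big).$$

A tilde denotes the stack of the last $\kappa$ samples. The analysis in [1] describes the mechanism by the inequality

$$|\tilde e_i|^2_{\tilde\Omega_i}\le\Delta_i|\tilde\delta_i|^2_{\tilde\Omega_i},\qquad \Delta_i=\alpha_i\big(1-\beta_i\tanh(|e_i|^2-\theta_i)\big)\le\alpha_i(1+\beta_i).\tag{2}$$

Here $\tilde\Omega_i=H^\top\Omega_iH\ge0$. We allow arbitrary positive semidefinite $\tilde\Omega_i$, which covers every memory weighting $H$.

### Fuzzy Controller with Memory

With controller weights $\varpi^i_s$, also nonnegative and summing to one, the control law is

$$u_i(t)=\sum_s\varpi_s^i\sum_{h=1}^\kappa K_s^{i(h)}\delta_i(t-h+1).\tag{3}$$

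The closed loop has the form $\tilde x(t+1)=\mathcal A\tilde x(t)+\mathcal B\tilde e(t)$. The stability proof in [1] rests on finding $P>0$ such that, for every combination of plant and controller rules and every $(\tilde x,\tilde e)\neq0$,

$$|\mathcal A\tilde x+\mathcal B\tilde e|_P^2-|\tilde x|_P^2+\sum_i\Big(\alpha_i(1+\beta_i)|\tilde\delta_i|^2_{\tilde\Omega_i}-|\tilde e_i|^2_{\tilde\Omega_i}\Big)<0.\tag{4}$$

This is the condition $\Theta<0$ of [1]. The linear matrix inequality there is introduced as a sufficient condition for it. We say that (4) *certifies* the threshold $\alpha=\min_i\alpha_i(1+\beta_i)$.

A *frozen system* is obtained by making all fuzzy weights constant. It has matrices $A_i,B_i$ and gain polynomials $K_i(w)=\sum_hK^{i(h)}w^{h-1}$. By convexity, (4) holds for every frozen system once it holds for the rules.

Let $\mathbf A,\mathbf B,\mathbf K$ be the corresponding block-diagonal matrices, and put

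$$\Phi=I-w\mathbf A-w\mathbf B\mathbf K\mathbf M,\qquad U=-w\Phi^{-1}\mathbf B\mathbf K,\qquad W=\mathbf M-\mathbf MU\mathbf M.\tag{5}$$

Then $\det(I-w\mathcal A)=\det\Phi(w)$, and $W$ is the transfer matrix from $e$ to $\delta$.

We use three known facts.

* **(F1)** If $X(w)$ is an analytic matrix function, then $\log\rho(X(w))$ is subharmonic [15].
* **(F2)** If $(A,B)$ is stabilizable with one input and $g>\mu(A)$, some $K_0$ makes $A+BK_0$ Schur with $\|K_0(zI-A-BK_0)^{-1}B\|_\infty<g$ [14].
* **(F3)** If $\mathcal A$ is Schur and $\|(zI-\mathcal A)^{-1}\mathcal J\|_\infty<g$, some $P>0$ satisfies $|\mathcal Ax+\mathcal Jv|_P^2-|x|_P^2\le-|x|^2+g^2|v|^2$. This is the bounded real lemma [17].

**Lemma 1.** *Suppose that (4) certifies $\alpha>0$, and let $\Gamma=\alpha^{-1/2}$. For each frozen system, $U$ and $W$ are analytic on $|w|\le1$. For each $|w|=1$ there is an invertible block-diagonal matrix $\Psi$ with*

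$$\|\Psi\mathbf M\Psi^{-1}\|\le\Gamma,\qquad\|\Psi W(w)\Psi^{-1}\|\le\Gamma.$$

**Proof.** Inequality (4) extends to complex vectors. Taking $\tilde e=0$ shows that $\mathcal A$ is Schur. Taking $\tilde x=0$ shows that every $\tilde\Omega_i$ is positive definite.

Let $\Pi=(w^{\kappa-1},\dots,w,1)^\top\otimes I_n$ and $\Psi=\operatorname{diag}\big((\Pi^*\tilde\Omega_i\Pi)^{1/2}\big)$. The choice $\tilde x=0$, $\tilde e_i=\Pi e_i$ in (4) gives the first bound.

For the second, use the harmonic solution with $e(t)=w^{-t}e$ and $\delta(t)=w^{-t}W(w)e$. It satisfies $\tilde x(t+1)=w^{-1}\tilde x(t)$, so the two terms containing $P$ cancel. ∎

**Lemma 2.** *Give all agents the nominal pair $(A,B)$ and linear gains of depth $\kappa$. Suppose that $\Phi$ is invertible and $\|\Phi^{-1}\|\le\Lambda$ on $|w|\le1$. Let $\tilde K_i$ be the row of all gains of agent $i$, and put*

$$k_0=1+(1+\|B\|)\|M\|\max_i\|\tilde K_i\|,\qquad\Sigma=8\kappa\Lambda^2k_0^2.$$

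*Then (4) certifies $\alpha=(16\Sigma\|M\|^2)^{-1}$ for every fuzzy plant whose rule matrices are within $\varepsilon=(2\Sigma)^{-1/2}$ of $A$ and $B$.*

**Proof.** Since $\Phi(0)=I$, we have $\Lambda\ge1$ and $\varepsilon\le1$. Each rule gives the nominal error-free loop with an additive state disturbance $v$ satisfying $|v|\le k_0(\varepsilon|\tilde x|+|\tilde e|)$.

The gain from $v$ to $\tilde x$ is at most $\sqrt\kappa\Lambda$. By (F3) with $g=2\sqrt\kappa\Lambda$, there is one $P$ for which the first two terms of (4) total at most $-\frac12|\tilde x|^2+\Sigma|\tilde e|^2$.

Take $\tilde\Omega_i=2\Sigma I$ and $\alpha_i(1+\beta_i)=\alpha$. The remaining terms total at most $\frac14(|\tilde x|^2+|\tilde e|^2)-2\Sigma|\tilde e|^2$, so (4) holds. ∎

The last lemma uses the van der Corput ordering [16].

**Lemma 3.** *For each $m$ there is a permutation $\pi$ of $\{1,\dots,m\}$ with the following property. If $y_1,\dots,y_m$ are real, have mean $\bar y$, and satisfy $\sum_k|y_{k+1}-y_k|\le v$, then*

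$$\Big|\sum_{k\le j}(y_{\pi(k)}-\bar y)\Big|\le v\lceil\log_2m\rceil\quad\text{for all }j.$$

**Proof.** List the odd indices first and the even indices next, ordering each group recursively. The partial sums of $\mathbf 1_{k\text{ odd}}-\lceil m/2\rceil/m$ lie in $[-1,1]$ and end at zero. Summation by parts therefore bounds $\sum_{k\text{ odd}}(y_k-\bar y)$ by $v$ in modulus.

Any prefix sum equals a fraction of this quantity plus a prefix sum of one group, centred at that group's mean. Each group has variation at most $v$, so induction finishes the proof. ∎

### Problem Description

For a given plant and graph, let $\alpha^*$ be the supremum of the thresholds certified by (4). The supremum is over all depths $\kappa$, controller rules, gains, weights and matrices $P$. It is zero if (4) is never feasible. Our aim is to determine how $\alpha^*$ depends on the network.

## 3 Main Results

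### A Limit on Every Graph

The agents have a *common mode* $\lambda$ if, for some frozen plant weights, there is $\xi\neq0$ with $A_i\xi=\lambda\xi$ for all $i$. The input matrices and the remaining dynamics are arbitrary. For $|\lambda|>1$, put $\tau=(|\lambda|+1)/(|\lambda|-1)$.

**Theorem 1.** *Let the agents have a common mode with $|\lambda|>1$. Let $i\ne j$ be mutually reachable agents of in-degree at most $D$. Let $m>0$ satisfy $M_{kk}\ge m$ and $\det M_{\mathcal N_k\mathcal N_k}\ge m^{|\mathcal N_k|}$ for $k=i,j$. Then*

$$(m^2\alpha^*)^{1+2n(D+1)\tau}\le\frac{16}{M_{ii}M_{jj}\,G_{ij}G_{ji}\,|\lambda|^{\ell_{ij}+\ell_{ji}+2}}.\tag{6}$$

If every $b_k\ge b>0$, Gershgorin's theorem permits $m=b$.

**Proof.** Let $\alpha>0$ be certified, and freeze the system so that the common mode is present. We study the round-trip matrix $X=U_{ij}U_{ji}$. Its spectrum is unchanged by block-diagonal scaling.

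*Step 1: a zero of high order.* Near $w=0$,

$$U=-\sum_{k\ge0}(w\mathbf A+w\mathbf B\mathbf K\mathbf M)^k\,w\mathbf B\mathbf K.$$

The $(i,j)$ block of the $k$th term vanishes for $k<\ell_{ij}$. Hence $X$ vanishes at zero to order at least $\ell=\ell_{ij}+\ell_{ji}+2$.

*Step 2: an interpolation constraint.* Put $w_1=1/\lambda$. For every $y\in\mathbb C^N$,

$$\Phi(w_1)(y\otimes\xi)=-w_1\mathbf B\mathbf K(w_1)(My\otimes\xi).$$

Thus $U(w_1)(My\otimes\xi)=y\otimes\xi$. It follows that $U_{ij}(w_1)\xi=G_{ij}\xi$, and likewise with $i,j$ exchanged. Therefore

$$\rho(X(w_1))\ge G_{ij}G_{ji}.\tag{7}$$

*Step 3: recovering the local loops from $W$.* Let $Z=-w(I-w\mathbf A)^{-1}\mathbf B\mathbf K$, with diagonal blocks $Z_k$. As rational matrices, $U=Z(I+\mathbf MZ)^{-1}$ and $W=(I+\mathbf MZ)^{-1}\mathbf M$. Hence

$$W+\mathbf MZW=\mathbf M,\qquad U=Z-ZWZ.\tag{8}$$

Fix $k\in\{i,j\}$ and write $\mathcal N=\mathcal N_k$. Put $\nu_k=n|\mathcal N|$ and $\psi_k=\det W_{\mathcal N\mathcal N}$. Since $W(0)=\mathbf M$, we have $\psi_k(0)\ge m^{\nu_k}$.

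Row $k$ of $M$ is supported on $\mathcal N$. Take block row $k$ and block columns $\mathcal N$ of the first identity in (8). Multiplying by $W_{\mathcal N\mathcal N}^{-1}$ and reading off block $k$ gives

$$M_{kk}Z_k=\big(\mathbf M_{k\mathcal N}W_{\mathcal N\mathcal N}^{-1}\big)_k-I.$$

On the unit circle, conjugate by the matrix $\Psi$ of Lemma 1. The scaled matrix $W_{\mathcal N\mathcal N}$ has norm at most $\Gamma$, so its adjugate has norm at most $\Gamma^{\nu_k-1}$. Except at finitely many points,

$$|\psi_k|\le\Gamma^{\nu_k},\qquad|\psi_k|\,\|\Psi_kZ_k\Psi_k^{-1}\|\le2\Gamma^{\nu_k}/M_{kk}.$$

The second identity in (8) gives $X=Z_iW_{ij}Z_j^2W_{ji}Z_i$. With $\psi=(\psi_i\psi_j)^2$ and $\nu=\nu_i+\nu_j$, we obtain almost everywhere on the circle

$$\rho(X)\le\frac{16\Gamma^2}{(M_{ii}M_{jj})^2}\cdot\frac{\Gamma^{2\nu}}{|\psi|},\qquad\frac{\Gamma^{2\nu}}{|\psi|}\ge1.\tag{9}$$

*Step 4: comparison.* By Jensen's inequality, the mean over the circle of $\log(\Gamma^{2\nu}/|\psi|)$ is at most $2\nu\log(\Gamma/m)$. This function is nonnegative, and the Poisson kernel at $w_1$ is at most $\tau$.

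By (F1) and Step 1, $\log\rho(X/w^\ell)$ is subharmonic on a neighbourhood of the closed disc. Its value at $w_1$ is at most its Poisson integral. Using (7) and (9),

$$|\lambda|^\ell G_{ij}G_{ji}\le\frac{16\Gamma^2}{(M_{ii}M_{jj})^2}\Big(\frac\Gamma m\Big)^{2\nu\tau}\le\frac{16}{M_{ii}M_{jj}}\Big(\frac\Gamma m\Big)^{2+2\nu\tau}.$$

Finally, $\Gamma\ge M_{ii}\ge m$ by Lemma 1, and $\nu\le2n(D+1)$. Substituting $\Gamma^2=1/\alpha$ proves (6). ∎

**Corollary 1.** *Let the agents have a common mode with $|\lambda|>1$. Let $a_{ij},b_i\in\{0,1\}$, and let the graph be strongly connected, with $N\ge2$, in-degrees at most $D$ and diameter $\ell$. Put $\vartheta=1+2n(D+1)\tau$.*

1. *If $|\lambda|>D+1$, then $(\alpha^*)^\vartheta\le16\,((D+1)/|\lambda|)^{\ell}$.*
2. *If the graph is undirected and exactly one agent is pinned, then $(\alpha^*)^\vartheta\le16\,|\lambda|^{-2\ell}$.*

**Proof.** The principal minors are positive integers, so $m=1$ is allowed. Choose $i,j$ with $\ell_{ij}=\ell$.

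Expand $M^{-1}$ in the Neumann series about its diagonal and keep one shortest path. This gives $G_{ij}M_{jj}\ge(D+1)^{-\ell_{ij}}$, and likewise with $i,j$ exchanged. The first claim follows.

In the second case, $G=\mathbf 1\mathbf 1^\top+G_0$, where $G_0$ is the inverse of the grounded Laplacian padded with zeros. Since $G_0$ is entrywise nonnegative, every entry of $G$ is at least one. ∎

### The Critical Value on Rings

Consider a ring with $N\ge3$ and $b_i=b>0$. Let $a_{i,i-1}=a_+>0$ and $a_{i,i+1}=a_-\in[0,a_+]$. Denote by $\lambda'<1<\lambda_c$ the roots of

$$a_+z^2-(b+a_++a_-)z+a_-=0.$$

Then $0\le\lambda'\lambda_c\le1$ and

$$M=a_+\lambda_c\,(I-S/\lambda_c)(I-\lambda'S^{-1}).\tag{10}$$

For unit weights, the directed ring has $\lambda_c=1+b$. The undirected ring has $\lambda_c=(\sqrt{b+4}+\sqrt b)/(\sqrt{b+4}-\sqrt b)$.

**Theorem 2.** *On this ring the following statements hold.*

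*(a) If the agents have a common mode with $|\lambda|>\lambda_c$, then*

$$(b^2\alpha^*)^{1+6n\tau}\le16\,(\lambda_c/|\lambda|)^N.$$

*(b) Let $(A,B)$ be stabilizable with one input and $\mu(A)<\lambda_c$. There are a depth $\kappa$, a common gain and constants $\alpha_0,\varepsilon_0>0$, all independent of $N$, such that (4) certifies $\alpha_0$ whenever all rule matrices are within $\varepsilon_0$ of $A$ and $B$.*

If $A$ has exactly one eigenvalue $\lambda$ outside the unit circle, counted with multiplicity, then $\mu(A)=|\lambda|$. The two parts then meet at $\lambda_c$. Part (b) is the gain margin construction familiar from [3, 4, 12]. We include it to show that (a) is sharp.

**Proof.** (a) Inverting (10) by Neumann series gives, entrywise,

$$G\ge(a_+\lambda_c)^{-1}\sum_{k\ge0}\lambda_c^{-k}S^k.\tag{11}$$

Take $j=i+\lfloor N/2\rfloor$. Then $G_{ij}G_{ji}\ge(a_+\lambda_c)^{-2}\lambda_c^{-N}$ and $\ell_{ij}+\ell_{ji}+2\ge N$. Also $M_{ii}=M_{jj}\ge a_+\lambda_c$. Apply Theorem 1 with $m=b$ and $D=2$.

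(b) Choose $K_0$ from (F2) with $g=\lambda_c$. Put

$$q_0=\det(I-wA-wBK_0),\qquad f=1-\det(I-wA)/q_0.$$

The determinant lemma gives $f=-wK_0(I-wA-wBK_0)^{-1}B$. So $|f|<\lambda_c$ on the closed disc, and

$$\varphi=\frac1{a_+\lambda_c(1-\lambda'f/\lambda_c)}$$

is analytic there. The eigenvalues of $M$ have the form $m_\zeta=a_+\lambda_c(1-\zeta/\lambda_c)(1-\lambda'/\zeta)$ with $|\zeta|=1$. Direct multiplication gives

$$\det(I-wA-m_\zeta\varphi\,wBK_0)=q_0(1-f+m_\zeta\varphi f)=q_0\,\frac{(1-\zeta f/\lambda_c)(1-\lambda'f/\zeta)}{1-\lambda'f/\lambda_c}.$$

This has no zero on the compact set $|w|\le1$, $|\zeta|=1$. The same is true when $\varphi$ is replaced by a sufficiently long Taylor polynomial $\varphi_\kappa$.

Use $K_i=\varphi_\kappa K_0$ for all $i$. Since $M$ is unitarily diagonalizable, $\|\Phi^{-1}\|$ is bounded on the closed disc independently of $N$. Lemma 2 completes the proof. ∎

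**Note 1.** The same transition occurs on the undirected torus $\mathbb Z_\ell^k$ with unit edge weights and uniform pinning, with $\lambda_c$ computed from $a_\pm=k$. Part (b) applies because the spectrum of $M$ lies in $[b,b+4k]=\{m_\zeta\}$.

For (a), summing the coordinates maps the torus onto that ring, with fibres of size $\ell^{k-1}$. By (11), some pair at distance at least $\lfloor\ell/2\rfloor$ has $G_{ij}=G_{ji}\ge\lambda_c^{-\ell/2}/(k\lambda_c\ell^{k-1})$. Theorem 1 then gives decay exponential in $\ell$.

### The Exact Exponent on the Directed Ring

Now take $a_+=1$ and $a_-=0$, the topology used in [1]. Thus $\lambda_c=1+b$. Below, $C$ and $N_0$ depend only on $b$ and $\lambda$, and $C$ may change from line to line.

We also allow recursive controllers $g_i(w)u_i=K_i(w)\delta_i$, where $g_i$ is a real polynomial with $g_i(0)=1$. The frozen controllers (3) are the case $g_i=1$.

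**Theorem 3.** *Let $|\lambda|>\lambda_c$ and $N\ge N_0$, and put $\epsilon_N=(\lambda_c/|\lambda|)^N$.*

*(a) Let all agents have the same single-input pair $(A,B)$, where $\lambda$ is an eigenvalue of $A$. Choose any recursive controllers that stabilize the loop with $e=0$. There are an agent $j$ and real constants $\eta,\eta'$ of modulus at most $CN\epsilon_N$ such that each of the following changes, on its own, makes the loop unstable:*

* *the error $e_j=\eta\delta_j$, with all other errors zero;*
* *the replacement of $B$ by $(1+\eta')B$ in agent $j$.*

*In particular, $\alpha^*\le CN^2\epsilon_N^2$.*

*(b) Let $A=\lambda$ and $B=1$ be scalar. There are first-order recursive controllers under which the state tends to zero for all errors with $e_i^2\le N^{-C}\epsilon_N^2\delta_i^2$. If $|\lambda|<\lambda_c^2$, then also*

$$\alpha^*\ge N^{-C}\epsilon_N^2 .$$

*This bound is attained by controllers (3) with $\kappa\le CN$. It persists for fuzzy rules within $N^{-C}\epsilon_N$ of $(\lambda,1)$.*

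*(c) For these scalar agents, no linear gains with $\kappa=1$ stabilize the ring, even when $e=0$.*

**Proof.** Put $c=1/\lambda_c$, so that $M=\lambda_c(I-cS)$. Define

$$d_i=g_i\det(I-wA),\qquad p_i=-\lambda_cwK_i\operatorname{adj}(I-wA)B,\qquad q_i=d_i+p_i.$$

The nonzero closed-loop eigenvalues are the reciprocals of the zeros of

$$\chi=\det\big(\operatorname{diag}(d_i)+\operatorname{diag}(p_i)(I-cS)\big)=\prod_iq_i-c^N\prod_ip_i.\tag{12}$$

We write

$$T_i=p_i/q_i,\qquad F=c^N\prod_iT_i,\qquad\gamma=(|\lambda|c)^N/(1-c^N).$$

*Part (a).* Let $E_j$ be the $j$th diagonal matrix unit. The error $e_j=\eta\delta_j$ replaces $M$ by $(G-\eta E_j)^{-1}$. Multiply the resulting matrix in (12) on the right by $(G-\eta E_j)M$, whose determinant is $1-\eta\lambda_c$. Up to this constant factor, the effect on $\chi$ is to replace $p_j$ by $p_j-\eta\lambda_cd_j$. The gain change replaces $p_j$ by $(1+\eta')p_j$.

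Since $\chi$ is affine in $p_j$, it becomes $\chi\,(1+\theta V)$ in both cases, where

$$\begin{aligned}
\theta&=-\eta\lambda_c,&V&=\frac{1-T_j}{T_j}\cdot\frac{T_j-F}{1-F}&&\text{for the error},\\
\theta&=\eta',&V&=\frac{T_j-F}{1-F}&&\text{for the gain}.
\end{aligned}\tag{13}$$

Each $V$ is a polynomial divided by $\chi$, so it is analytic on the closed disc. Their values at zero are $1$ and $0$, respectively. (Formula (13) is used only when no $p_i$ vanishes identically, which the next paragraph verifies.)

Consider $Y=c^N\prod_ip_i/\chi$, which equals $F/(1-F)$. It is analytic on the closed disc and vanishes to order at least $N$ at zero. At $w=1/\lambda$ all $d_i$ vanish, so $0\ne\chi=(1-c^N)\prod_ip_i$ and $Y=c^N/(1-c^N)$ there. The maximum principle applied to $Y/w^N$ gives

$$\max_{|w|=r}|Y(w)|\ge r^N\gamma\qquad(1/|\lambda|\le r\le1).\tag{14}$$

Take $r=1-1/N$, so that $r^N\ge1/4$. Choose $w_0$ on this circle, away from the zeros of all $p_i$ and $q_i$, with $|Y(w_0)|\ge\gamma/5$.

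At $w_0$ we have $1/(1-F)=1+Y$, so $F=1+O(1/\gamma)$. Some $j$ satisfies $|T_j|\ge\lambda_c|F|^{1/N}$. For large $N$, the number $|T_j|$ therefore exceeds both $1$ and $|F|$ by at least $b/2$. Both functions in (13) then satisfy

$$|V(w_0)|\ge c_1\gamma,\tag{15}$$

where $c_1>0$ depends only on $b$.

Suppose that $1+\theta V$ has no zero in the open disc for any real $|\theta|\le\bar\theta$. Then $(V-V(0))/(1+1/\bar\theta)$ omits $(-\infty,-1]\cup[1,\infty)$. It is therefore subordinate to $2w/(1+w^2)$, which maps the disc conformally onto the complement of these rays. Hence

$$|V(w_0)|\le1+(1+1/\bar\theta)\frac{2r}{1-r^2}\le1+(1+1/\bar\theta)N.$$

For $\bar\theta=2N/(c_1\gamma)$ and large $N$, this contradicts (15). So some real $|\theta|\le\bar\theta$ produces an exponentially growing solution.

Finally, $\tilde e_j=\eta\tilde\delta_j$ implies $|\tilde e_j|^2_{\tilde\Omega_j}=\eta^2|\tilde\delta_j|^2_{\tilde\Omega_j}$ for every weight. If (4) certified some $\alpha\ge\eta^2$, then $|\tilde x|_P$ would decrease along the growing solution. Thus $\alpha^*\le\eta^2$.

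*Part (b): the controllers.* Assume $\lambda>0$. For negative $\lambda$, replace $w$ by $-w$ in all polynomials below.

Put $r=\gamma^{1/N}$ and $\sigma=r^2/\lambda$. Then $r\to\lambda c\in(1,\lambda)$. The roots of $z^N+\gamma$ are

$$r_k=re^{\mathrm i(2k-1)\pi/N}\qquad(1\le k\le\lfloor N/2\rfloor),$$

their conjugates, and also $-r$ when $N$ is odd.

Split the ring into consecutive pairs, and label them by $k$ in the order of Lemma 3. Assign the following controllers, with $K_i=-cp_i/w$.

| Agent | $g_i$ | $p_i$ | $q_i$ |
|---|---|---|---|
| first of pair $k$ | $1$ | $\lambda w$ | $1$ |
| second of pair $k$ | $1-\sigma w$ | $(\lambda-r_k)(\lambda-\bar r_k)w/\lambda$ | $(1-r_kw)(1-\bar r_kw)$ |
| unpaired ($N$ odd) | $1$ | $(\lambda+r)w$ | $1+rw$ |

Each row is real and satisfies $q_i=g_i(1-\lambda w)+p_i$. Moreover,

$$\prod_iq_i=1+\gamma w^N,\qquad c^N\prod_ip_i=c^N(\lambda^N+\gamma)w^N=\gamma w^N.$$

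Thus $\chi=1$, so the nominal loop is deadbeat, and $1/(1-F)=1+\gamma w^N$.

*Part (b): the gain estimate.* Add a disturbance $v_i$ to the state equation. Then

$$x_i=cT_ix_{i-1}+\frac{wg_i}{q_i}v_i-T_i(e_i-ce_{i-1}).\tag{16}$$

On $|w|=1$, all $|p_i|$ and $|q_i|$ lie between positive constants independent of $N$.

Fix such a $w$, and let $y_k$ be the sum of $\log|cT_i|$ over pair $k$. It is the value at $\arg r_k$ of a function on $[0,\pi]$ with uniformly bounded derivative. The sequence $(y_k)$ therefore has uniformly bounded variation. Also $\sum_ky_k=\log|F|+O(1)=O(1)$.

By Lemma 3, the sum of $y_k$ over any run of consecutively placed pairs is $O(\log N)$. An arc of the ring consists of at most two such runs and at most three further agents. Hence $\prod|cT_i|\le N^C$ over every arc, uniformly in $w$.

Solving (16) around the ring expresses each transfer function through such arc products, bounded factors, and $1/(1-F)$. The $H_\infty$ gain from $(v,e)$ to $x$ is therefore at most $N^C\gamma$. The same holds for the gain from $e$ to $\delta$. The small-gain theorem proves the first assertion.

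*Part (b): finite memory.* If $\lambda<\lambda_c^2$, then $\sigma\to\lambda c^2<1$. The filters $K_i/g_i$ are then stable. With them in (5), the matrix $\Phi$ is analytic and invertible on the closed disc. The transfer matrix from $v$ to $x$ is $w\Phi^{-1}$, so $\|\Phi^{-1}\|\le N^C\gamma$ there.

Replace $1/(1-\sigma w)$ by $\sum_{h<\kappa}\sigma^hw^h$. This changes $\Phi$ by at most $C\sigma^\kappa$. For some $\kappa\le CN$, the new $\Phi$ remains invertible and the bound on its inverse at most doubles. The gain rows $\tilde K_i$ are bounded independently of $N$. Lemma 2 now gives the stated threshold and rule tolerance.

*Part (c).* Again take $\lambda>0$, and suppose that stabilizing gains exist for infinitely many $N$. With $\kappa=1$ we have $q_i=1-s_iw$ and $p_i=(\lambda-s_i)w$ for real numbers $s_i$.

By (12), the closed-loop characteristic polynomial differs from $\prod_i(z-s_i)$ only in its constant term. The roots of the two polynomials thus have equal power sums up to order $N-1$. Using the even exponent in $\{N-2,N-1\}$, we get $\max_i|s_i|\le N^{1/(N-2)}$, which tends to $1$.

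Define, with principal branches,

$$f_N(w)=cw\prod_i\frac{(\lambda-s_i)^{1/N}}{(1-s_iw)^{1/N}}.$$

These functions are analytic and uniformly bounded on each smaller disc once $N$ is large. They satisfy $f_N(0)=0$, $f_N(1/\lambda)=c$ and $f_N^N=F\ne1$.

A subsequence converges locally uniformly on $|w|<1$ to some $f$ with $f(0)=0$ and $f(1/\lambda)=c>1/\lambda$. By Schwarz's lemma, $|f|$ exceeds one somewhere. Hence $|f(w_0)|=1$ at some interior point $w_0$.

By Rouché's theorem, $f_N$ eventually takes every value in a fixed disc about $f(w_0)$. For large $N$ that disc contains an $N$th root of unity. This contradicts $f_N^N\ne1$. ∎

**Note 2.** Theorems 1 and 2(a) limit condition (4). Theorem 3(a) limits every analysis of linear controllers that describes the error only through (2). Indeed, its destabilizing error satisfies (2) as soon as $\eta^2\le\alpha_j(1-\beta_j)$. We do not claim that a sample-and-hold device generates this particular error. The instability caused by the input gain needs no transmission error at all.

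**Note 3.** For centralized simultaneous stabilization, memory does not enlarge the feasible set of a common quadratic Lyapunov condition [8, Remark 3]. Parts (b) and (c) show that it does enlarge the feasible set of the distributed condition (4).

## 4 Numerical Studies

We use the directed ring of [1] with $b=1$, so that $\lambda_c=2$, and scalar agents with $B=1$. All values follow from the formulas above, without simulation.

For $\lambda=1.5$, the common memoryless gain $K=-0.75$ gives $\Phi=I-0.75wS$. Thus $\|W\|_\infty\le2.5\cdot3/0.25=30$. By the bounded real lemma, every $\alpha<1/900$ is certified for every $N$.

For $\lambda=3$ and $N=4$, the construction in Theorem 3 gives $\gamma=5.4$ and $\sigma=\sqrt{0.6}$. Rounded to four decimals, the deadbeat controllers are

$$\begin{aligned}
u_1(t)&=-1.5\,\delta_1(t),&u_2(t)&=0.7746\,u_2(t-1)-0.8094\,\delta_2(t),\\
u_3(t)&=-1.5\,\delta_3(t),&u_4(t)&=0.7746\,u_4(t-1)-2.9652\,\delta_4(t).
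\end{aligned}$$

For $\lambda=3$ and $N\ge20$, the upper bound can be made explicit. By (14) with $r=1$, some point of the unit circle has $|Y|\ge1.5^N$. At that point $|F-1|<0.0004$, and some $j$ has $|T_j|\ge1.999$. The first function in (13) equals $W_{jj}/2$, so $|W_{jj}|\ge0.997\cdot1.5^N$. Lemma 1 gives

$$\alpha^*\le1.01\,(2/3)^{2N}.$$

This is below $10^{-7}$ for twenty agents and below $3\cdot10^{-18}$ for fifty, whatever the memory depth. Theorem 3(b) shows that the base $2/3$ cannot be lowered.

## 5 Conclusions

For agents with a common unstable mode, the threshold certified by (4) is limited by how the growth of that mode compares with the spatial decay of $M^{-1}$. Memory depth, agent-dependent gains and triggering weights do not remove this limit. On uniformly pinned rings, the comparison gives the exact critical value for identical single-input agents with one unstable eigenvalue. For scalar agents on a long directed ring with $\lambda_c<|\lambda|<\lambda_c^2$, memory makes stabilization possible, and the best threshold is $(\lambda_c/|\lambda|)^{2N}$ up to polynomial factors.

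We have not determined the behaviour on rings when $\rho(A)\le\lambda_c\le\mu(A)$. For $|\lambda|\ge\lambda_c^2$, we attain the optimal exponent only with recursive controllers. It also remains open whether an analysis that uses the hold dynamics of the error can certify larger thresholds.
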